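\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\newcommand{\T}{^{\mathsf T}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\xii}{\boldsymbol{\xi}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Maity--Pourghorban Capture-Time Bound for Cooperative Target Defense}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a target defense problem in which a team of defenders, only some of whom can sense an intruder, must all reach it at the same instant. For a symmetric connected communication graph with at least one sensing defender, Maity and Pourghorban proved that a normalized consensus protocol achieves this within an explicit time, provided that the speeds satisfy a spectral condition. We prove their theorem in a few lines, with the same hypothesis and the same bound. The proof compares each defender's velocity with that of an imaginary parallel pursuit, and needs no lower bound on the consensus errors. On the same networks, the comparison gives a refined bound whenever every defender is faster than the intruder. The refined bound is attained from suitable initial positions if defenders with zero consensus error may slow down.
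\end{abstract}

\section{Introduction}

\IEEEPARstart{S}{imultaneous} capture requires every member of a defending team to arrive at an intruder at one instant. The task is harder when some defenders cannot see the intruder and know only the positions of their neighbors in a communication graph. Maity and Pourghorban \cite{MP} proposed that each defender run at full speed toward a weighted average of the agents it knows about. Their main theorem concerns symmetric connected graphs with at least one sensing defender. It bounds the capture time for every intruder policy, under a condition on the speeds and on the smallest eigenvalue of a matrix $W$ that describes the network.

Existing analyses of such protocols follow a common plan. They differentiate a quadratic energy, express its decay through the norms of the local consensus errors, and then bound those norms from below in terms of the energy. In \cite{MP}, this last step and a separate estimate of the intruder's contribution both pass through the matrix $W^{1/2}$. The closest earlier result is due to Cao and Ren \cite{CR}, who obtained finite-time tracking for a protocol with a linear term and a signum term whose gain exceeds the leader's speed. Their treatment of the leader is shorter, since they absorb its contribution follower by follower. Li \emph{et al.} \cite[Thm.~1]{LDRF} do the same for unit-vector feedback. For a leaderless unit-vector protocol, Wei \emph{et al.} \cite[Thm.~10]{WBWSJ} differentiate the square root of the energy and obtain the lower bound by diagonalizing the Laplacian.

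In this letter, we keep the energy, which appears in the statement of the theorem, and replace these estimates by one comparison. The protocol gives each defender the admissible velocity that lowers the energy fastest. It therefore does at least as well as a team that copies the intruder's velocity while shrinking uniformly onto it. For that team the decay rate follows from scaling alone.

The ingredients of this comparison are classical. The imaginary team performs \emph{parallel pursuit} \cite{Pet}. Testing a greedy choice against a better-informed one is the idea behind \emph{extremal aiming} \cite{KS} and the analysis of the Frank--Wolfe method \cite{FW}. Bounding an arrival time by a function that decreases at least at unit rate is familiar from Korobov's \emph{controllability function} method \cite{Kor}.

Our contribution is to combine these ideas into a self-contained proof of \cite[Thm.~1]{MP} that uses no auxiliary lemma (Theorem~\ref{thm:main}). We are not aware of an earlier proof along these lines. We then record the best constant that the same argument gives on the same networks when every defender is faster than the intruder (Theorem~\ref{thm:sharp}).

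\section{Problem Formulation}\label{sec:problem}

We use the notation of \cite{MP}. The $N$ defenders have positions $\x_1(t),\dots,\x_N(t)\in\R^2$ for $t\ge0$. The intruder has position $\x_{N+1}(t)$ and tries to reach a target at the origin. All paths are locally absolutely continuous and satisfy
\begin{equation}\label{eq:speed}
\|\dot\x_i(t)\|\le v_i,\qquad i=1,\dots,N+1,
\end{equation}
for almost every $t$. This includes the model of \cite{MP}, where the speeds equal $v_i$ until capture. Nothing else is assumed about the intruder. We write $v_{\min}=\min_{1\le i\le N}v_i$.

Let $\xii_i=\x_i-\x_{N+1}$ and $\xii=[\xii_1\T,\dots,\xii_N\T]\T$. The time of simultaneous capture is
\[
t^*=\inf\{t\ge0:\xii(t)=0\},
\]
with $\inf\emptyset=\infty$. If $t^*$ is finite, then $\xii(t^*)=0$ by continuity. Our goal is an upper bound on $t^*$.

\section{Solution Approach: A Comparison Argument}

Imagine that every defender knew the intruder's position and velocity. To meet the intruder after a common time $\tau$, defender $i$ could use the velocity
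\begin{equation}\label{eq:parallel}
\uu_i=\dot\x_{N+1}-\xii_i/\tau .
\end{equation}
By the triangle inequality, $\|\uu_i\|\le v_i$ as soon as
\begin{equation}\label{eq:feasible}
\|\xii_i\|/\tau\le v_i-v_{N+1}.
\end{equation}
The real defenders lack the information to compute \eqref{eq:parallel}. We use it only as a benchmark for the following protocol.

\subsection{Consensus Protocol for Simultaneous Capture}\label{sec:protocol}

Let $w_{ij}\ge0$ be the weight of the communication link between defenders $i$ and $j$, with $w_{ii}=0$. Let $b_i\in\{0,1\}$ indicate whether defender $i$ senses the intruder, and put $m=\sum_{i=1}^N b_i$. The two standing assumptions of \cite{MP} are as follows.

\begin{assm}\label{as:graph}
The weights satisfy $w_{ij}=w_{ji}$, and the links of positive weight form a connected graph.
\end{assm}

\begin{assm}\label{as:sense}
Some defender senses the intruder, i.e., $m\ge1$.
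\end{assm}

Define the symmetric $N\times N$ matrix $W$ by $[W]_{ij}=-w_{ij}$ for $i\ne j$ and $[W]_{ii}=b_i+\sum_j w_{ij}$. Its quadratic form is
\begin{equation}\label{eq:form}
y\T Wy=\sum_{i<j}w_{ij}(y_i-y_j)^2+\sum_i b_iy_i^2 .
\end{equation}
We write $\lambda=\lambda_{\min}(W)\ge0$ for its smallest eigenvalue.

The consensus error of defender $i$ is
\[
\e_i=\sum_{j=1}^N w_{ij}(\x_i-\x_j)+b_i(\x_i-\x_{N+1})=\sum_{j=1}^N[W]_{ij}\xii_j ,
\]
and the protocol of \cite{MP} is
\begin{equation}\label{eq:protocol}
\dot\x_i=-v_i\,\e_i/\|\e_i\|\qquad\text{whenever }\e_i\ne0 .
\end{equation}
A \emph{trajectory} is a collection of paths as in Section~\ref{sec:problem} that obeys \eqref{eq:protocol} for almost every $t<t^*$. When $\e_i=0$ the formula in \cite{MP} is undefined, and we allow any velocity permitted by \eqref{eq:speed}.\footnote{Classical and Filippov solutions are thus both covered, because the right-hand side of \eqref{eq:protocol} has norm $v_i$ and is continuous where $\e_i\neq0$.}

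The only property of the protocol that our bounds use is that it is greedy:
\begin{equation}\label{eq:greedy}
\e_i\T\dot\x_i\le\e_i\T\uu\qquad\text{for all }\|\uu\|\le v_i .
\end{equation}
Indeed, the left side equals $-v_i\|\e_i\|$, also when $\e_i=0$. Finally, the energy $V=\xii\T(W\otimes I_2)\xii$ satisfies
\begin{equation}\label{eq:energy}
V=\sum_{i=1}^N\e_i\T\xii_i,\qquad \dot V=2\sum_{i=1}^N\e_i\T\dot\xii_i ,
\end{equation}
by the definition of $\e_i$ and the symmetry of $W$.

\section{Consensus Analysis}

We can now state the theorem of Maity and Pourghorban and give its proof in full.

\begin{theorem}[{\cite[Thm.~1]{MP}}]\label{thm:main}
Under Assumptions~\ref{as:graph} and~\ref{as:sense}, suppose that $c=v_{\min}\sqrt{\lambda}-v_{N+1}\sqrt m>0$. Then every trajectory achieves simultaneous capture, and
\[
t^*\le\frac{\sqrt{\xii(0)\T(W\otimes I_2)\xii(0)}}{v_{\min}\sqrt{\lambda_{\min}(W)}-v_{N+1}\sqrt{\sum_{i=1}^Nb_i}} .
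\]
\end{theorem}

\begin{proof}
Since $c>0$, we have $\lambda>0$. Hence $\tau=\sqrt V/c$ is a norm of $\xii$, so it is Lipschitz in $t$ and positive for $t<t^*$. As $\lambda$ is the least Rayleigh quotient of $W$, we have $\lambda\|\xii_i\|^2\le V$ and $\lambda\le\one\T W\one/N\le m$, where $\one$ is the all-ones vector. Therefore
\[
\|\xii_i\|/\tau\le c/\sqrt\lambda\le v_i-v_{N+1},
\]
which is \eqref{eq:feasible}. For almost every $t<t^*$ we may thus take $\uu=\dot\x_{N+1}-\xii_i/\tau$ in \eqref{eq:greedy}, which gives
\[
\e_i\T\dot\xii_i\le-\e_i\T\xii_i/\tau .
\]
Summing over $i$ and using \eqref{eq:energy}, we get $\dot V\le-2V/\tau$, that is, $\dot\tau\le-1$. So $0<\tau(t)\le\tau(0)-t$ for all $t<t^*$, and $t^*\le\tau(0)$.
\end{proof}

\begin{remark}\label{rem:compare}
The proof does not use the state-dependent matrix form of the dynamics, the matrix $W^{1/2}$, or Lemma~1 of \cite{MP}. The shortest alternative we know is assembled from the estimates in \cite{CR,LDRF,WBWSJ}. With $\Delta=v_{\min}-v_{N+1}$, it reads
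\begin{align*}
\tfrac12\dot V&=-\sum\nolimits_i v_i\|\e_i\|-\sum\nolimits_i\e_i\T\dot\x_{N+1}\le-\Delta\sum\nolimits_i\|\e_i\|\\
&\le-\Delta\sqrt{\xii\T(W^2\otimes I_2)\xii}\le-\Delta\sqrt{\lambda V},
\end{align*}
followed by $\lambda\le m$ and integration. That route estimates the intruder's term, compares the $\ell^1$ and $\ell^2$ norms of the errors, and applies the matrix inequality $W^2\succeq\lambda W$. In our proof the intruder's velocity cancels, and the size of the errors is never estimated. All that has to be checked is that the benchmark \eqref{eq:parallel} respects each defender's speed limit.
\end{remark}

\begin{remark}
As observed in \cite{MP}, a bound on $t^*$ protects the target. If $v_{N+1}\tau(0)<\|\x_{N+1}(0)\|$, the intruder is captured before it can reach the origin.
\end{remark}

\subsection{Sensing versus Communication}

The value of $c$ mattered only in verifying \eqref{eq:feasible}. We can therefore measure the effect of the network by finding the largest constant for which \eqref{eq:feasible} always holds. This refinement uses the following standard fact.

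\begin{lemma}\label{lem:resistance}
Under Assumptions~\ref{as:graph} and~\ref{as:sense}, $W$ is positive definite. With $r_i=[W^{-1}]_{ii}$, we have $y_i^2\le r_i\,y\T Wy$ for all $y\in\R^N$ and all $i$.
\end{lemma}

\begin{proof}
See the Appendix.
\end{proof}

If the $w_{ij}$ and $b_i$ are read as conductances, then $r_i$ is the effective resistance between defender $i$ and the intruder; see, e.g., \cite{PSFS}.

\begin{theorem}\label{thm:sharp}
Under Assumptions~\ref{as:graph} and~\ref{as:sense}, suppose that $v_{\min}>v_{N+1}$, and let
\[
c_*=\min_{1\le i\le N}\frac{v_i-v_{N+1}}{\sqrt{r_i}} .
\]
Then every trajectory satisfies $t^*\le\sqrt{V(0)}/c_*$. Moreover, for each $T>0$ there is a trajectory with $t^*=\sqrt{V(0)}/c_*=T$. In it, defenders with $\e_i=0$ may move below full speed, as allowed in Section~\ref{sec:protocol}.
\end{theorem}

\begin{proof}
Applying Lemma~\ref{lem:resistance} to each of the two coordinates gives $\|\xii_i\|^2\le r_iV$. Hence $\tau=\sqrt V/c_*$ satisfies \eqref{eq:feasible}, and the bound follows as in Theorem~\ref{thm:main}.

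For equality, let $k$ attain the minimum that defines $c_*$, and let $y$ be the $k$-th column of $W^{-1}$ divided by $\sqrt{r_k}$. Then $y\T Wy=1$ and $y_k=\sqrt{r_k}$, and Lemma~\ref{lem:resistance} gives $|y_i|\le\sqrt{r_i}$. Fix a unit vector $\mathbf a\in\R^2$ and set
\[
\dot\x_{N+1}=v_{N+1}\mathbf a,\qquad \xii_i(t)=-c_*(T-t)\,y_i\,\mathbf a
\]
on $[0,T]$, with all agents at rest afterwards. The velocities $\dot\x_i=(v_{N+1}+c_*y_i)\mathbf a$ satisfy \eqref{eq:speed}, and $\dot\x_k=v_k\mathbf a$. For $t<T$, the error $\e_k$ is a negative multiple of $\mathbf a$ and all other errors vanish, so \eqref{eq:protocol} holds. Finally, $t^*=T$ and $V(0)=c_*^2T^2$.
\end{proof}

Since $\lambda\le m/N$, the hypothesis of Theorem~\ref{thm:main} forces $v_{\min}>\sqrt N\,v_{N+1}$. Theorem~\ref{thm:sharp} then applies, and $r_i\le1/\lambda$ gives $c_*\ge c$. The weaker condition $v_{\min}>v_{N+1}$ is the analogue of the gain condition in \cite{CR}, and its sufficiency also follows from the estimates in Remark~\ref{rem:compare}. What Theorem~\ref{thm:sharp} adds is the exact constant. For a scalar signum protocol, exact worst-case consensus times in terms of the initial range of the states are given in \cite{LWL}.

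The speed condition cannot be relaxed. If $v_k\le v_{N+1}$ and $\xii_k(0)\ne0$, an intruder that runs straight away from $\x_k(0)$ at full speed is never reached by defender $k$. Thus, under Assumptions~\ref{as:graph} and~\ref{as:sense}, the speeds alone decide whether eventual capture is guaranteed from all initial positions. Sensing and communication enter the time bound, through $V(0)$ and the resistances $r_i$.

\section{Numerical Results}

We evaluate the bounds on the two scenarios of \cite[Sec.~V-A]{MP}. Four defenders start at $(5,5)$, $(-5,-5)$, $(-5,5)$ and $(5,-5)$. The intruder starts at $(-5,10)$ with speed $0.1$, and all links have unit weight.

\subsection{Homogeneous Defenders}
The graph is complete, and all defenders sense the intruder and have speed $1$. Here $V(0)=1500$ and $r_i=2/5$, so Theorem~\ref{thm:sharp} gives $t^*\le\sqrt{600}/0.9$.

\subsection{Heterogeneous Defenders}
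The link $\{1,2\}$ is removed, only defenders $1$ and $4$ sense the intruder, and the speeds are $1.3$, $1.4$, $1.5$ and $1.4$. Now $V(0)=1050$ and $(r_1,\dots,r_4)=(13,24,19,13)/21$, so $t^*\le\sqrt{1200}/1.3$. The constant $c_*$ is set by defender $2$, which has the largest resistance, although defender $1$ is slower.

The values are collected below. The first two numerical columns are those reported in \cite{MP}.
\begin{center}
\begin{tabular}{lccc}
\hline
Scenario & Simulated $t^*$ & Thm.~\ref{thm:main} & Thm.~\ref{thm:sharp}\\
\hline
Homogeneous & 14.01 & 48.41 & 27.22\\
Heterogeneous & 11.36 & 46.93 & 26.65\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

We proved the capture-time theorem of \cite{MP} by observing that the consensus protocol lowers the energy at least as fast as any parallel pursuit that respects the speed limits. For symmetric connected networks with a sensing defender, the same observation gives a bound in terms of effective resistances whenever all defenders are faster than the intruder. The argument relies on symmetry in \eqref{eq:energy}, and it would be interesting to find an equally short comparison for directed graphs.

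\appendix[Proof of Lemma~\ref{lem:resistance}]

Every term in \eqref{eq:form} is nonnegative. If all of them vanish, then $y$ is constant by Assumption~\ref{as:graph} and has a zero entry by Assumption~\ref{as:sense}, so $y=0$. Hence $W$ is positive definite. Let $g$ be the $i$-th column of $W^{-1}$, so that $g\T Wy=y_i$ and $g\T Wg=r_i$. The Cauchy--Schwarz inequality for the inner product defined by $W$ gives $y_i^2\le r_i\,y\T Wy$. \hfill$\square$

\end{document}
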